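\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\phib}{\bar\varphi}

\allowdisplaybreaks
\begin{document}

\title{Byzantine Multiple Testing with Replicated Hypotheses: The FDR--Power Limit for Sparse Detectable Signals in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well any counter-attack can control the false discovery rate (FDR) when an unknown fraction $\lambda<1/2$ of $d$ nodes is Byzantine and each $p$-value is reported, in one round, by at most $r$ nodes. The signals are sparse and detectable, and the server must find a prescribed fraction of them with high probability. We prove a lower bound on the FDR for every assignment of hypotheses to nodes and every fusion rule, using only attacks that shuffle $p$-values. We then construct a scheme with a finite-sample FDR guarantee under all attacks. As the number of hypotheses grows, it meets the lower bound within a factor $1+O(1/d)$ for fixed $r$. This gives the FDR--power trade-off of a large network in closed form. In particular, the smallest attainable FDR is $\lambda^r$, however sparse the signals are.
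\end{abstract}

\section{Introduction}

We study a network whose nodes send $p$-values to a central server, which must reject hypotheses while controlling the false discovery rate (FDR)~\cite{bh}. Some nodes are Byzantine and may send anything. Zhang, Pournaderi, Xiang and Varshney~\cite{zpxv} quantified the damage that such nodes do to the Benjamini--Hochberg (BH) procedure. They gave a counter-attack for a server that knows both the attack and the captured nodes. They also proposed a \emph{shuffling attack}, which permutes the indices of the captured $p$-values. It is the mildest attack in their simulations, but their counter-attacks do not stop it. They left other counter-attacks and the analysis of power open. \emph{How far can a counter-attack go if the server knows neither the attack nor the captured nodes, and how much does it help to give each hypothesis to $r$ nodes instead of one?}

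Other work on FDR under attack concerns particular procedures, in distributed detection~\cite{vempaty} and under perturbation of a few $p$-values~\cite{chen}. The limits of all procedures are known in the attack-free two-group model~\cite{niewu}. Replication is a familiar defense in distributed training, where exact recovery against $f$ Byzantine nodes needs $r\ge 2f+1$~\cite{draco}. The closest work on smaller $r$ is Aspis~\cite{aspis}, which bounds the number of gradient tasks that a particular decoder gets wrong. From it we take the assignment to all $r$-subsets, the graph of disagreements, the removal of nodes of degree above $f$, and the idea of letting $f$ attackers contradict a fixed set of $f$ honest nodes. A bound on the number of corrupted tasks does not control the FDR, because a small fraction of forged $p$-values outnumbers a sparse set of signals.

Let $q^*(\beta)$ be the smallest worst-case FDR at which the server can find a fraction $\beta$ of the signals with high probability. We determine it for sparse detectable signals in a large network with Byzantine fraction $\lambda<1/2$. As the number of hypotheses and then the number of nodes tend to infinity,
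\begin{equation}\label{eq:main}
q^*(\beta)\to
\begin{cases}
\lambda^r, & 0<\beta\le\beta_0,\\[2pt]
\dfrac{\beta-g_\infty}{2\beta-g_\infty}, & \beta_0\le\beta<1-\lambda^r,\\[7pt]
1, & 1-\lambda^r<\beta\le 1,
\end{cases}
\end{equation}
for $\beta\ne1-\lambda^r$, where $g_\infty=1-(2\lambda)^r$ and $\beta_0=g_\infty(1-\lambda^r)/(1-2\lambda^r)$. At level $0.05$, the tolerable Byzantine fraction is thus $5\%$ in the model of~\cite{zpxv}, $22\%$ with two copies, and $37\%$ with three.

The proof has three parts. The lower bound uses only coordinated shuffles, so in this limit shuffling is as hard to counter as an omniscient attack. The counter-attack certifies its whole rejection set against every plausible set of captured nodes. Its power rests on a weighting theorem for graphs with a small vertex cover (Proposition~\ref{prop:weights}), which is the main technical step.

\section{Problem Formulation}

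There are $n$ hypotheses with $p$-values $p_1,\dots,p_n$. The true nulls $\Hc_0$ have independent $\mathrm{Unif}[0,1]$ $p$-values, and the non-nulls form a set $\Hc_1$ of size $n_1$. The network has $d$ nodes, of which at most $f=\lambda d$ are captured, where $1\le f<d/2$.

A \emph{scheme} with replication $r\in\{1,\dots,d\}$ consists of an assignment and a fusion rule. The assignment gives hypothesis $i$ to a set $C_i$ of at most $r$ nodes. It may be random but is independent of the data. Every node of $C_i$ computes the same value $p_i$ and reports it once. The fusion rule maps the assignment, the reports and private randomness to a rejection set $\Rc$ of size $R$. The model of~\cite{zpxv} has $r=1$.

The attacker sees the scheme, the assignment, $\Hc_1$ and all the $p$-values. It then captures at most $f$ nodes and chooses their reports. We write
\[
\FDP=\frac{|\Rc\cap\Hc_0|}{R\vee1},\qquad \TPP=\frac{|\Rc\cap\Hc_1|}{n_1\vee1},
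\]
and $\FDR=\E[\FDP]$.

\smallskip
\noindent{\bf Sparse regime:} \emph{The numbers $d,f,r$ are fixed, $n_1\to\infty$ and $n_1/n\to0$. The non-null $p$-values are i.i.d., independent of the nulls, and satisfy $\Pb(p_i\le a n_1/n)\to1$ for every $a>0$.}
\smallskip

The last condition says that the signals are detectable without an attack. It holds for $N(\mu_n,1)$ statistics with $\mu_n-\sqrt{2\log(n/n_1)}\to\infty$.

In this regime, call $(q,\beta)$ \emph{achievable} if some sequence of schemes satisfies
\[
\FDR\le q+o(1),\qquad \Pb(\TPP\ge\beta')\to1\ \text{ for all }\beta'<\beta,
\]
uniformly over attacks and over the position of $\Hc_1$. Let $q^*(\beta)$ be the infimum of such $q$. Asking for power with high probability excludes schemes that lower their FDR by abstaining at random.

A \emph{committee} is a set of $r$ nodes, and $N=\binom dr$ is the number of committees. Our bounds involve
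\[
\varphi=\frac{\binom fr}{N},\qquad
\phib=\prod_{l=0}^{r-1}\frac{f-l}{d-2l},\qquad
g=1-\frac{\binom{2f}r}{N},
\]
with $\phib=0$ if $r>f$. Note that $\varphi\le\phib\le\lambda^r$ and $g>0$. Put $\ell(\beta)=(\beta-g)/(2\beta-g)$ for $\beta>g$ and $\ell(\beta)=0$ otherwise. Finally, let $\bar q(\beta)=\max\{\phib,\ell(\beta)\}$, which is less than $1/2$.

\section{Shuffling Attack Analysis}

For a set $U$ of nodes, let $I_U=\{i:C_i\subseteq U\}$. The following attack is a coordinated version of the one in~\cite{zpxv}.

\smallskip
\noindent{\bf Shuffling attack $\Sh(A,U)$:} \emph{Using only the assignment, the attacker picks sets of nodes $A\subseteq U$ with $|A|\le f$ and captures $A$. It draws a uniform permutation $\pi$ of $I_U$, extended by the identity outside $I_U$. Each captured node reports $p_{\pi(i)}$ in place of $p_i$.}

\begin{theorem}\label{thm:lower}
\emph{(a)} Let $\Hc_1$ be a uniformly random set of size $n_1$, with i.i.d.\ non-null $p$-values independent of the nulls. For every scheme, some shuffling attack gives
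\[
\FDR\ge\varphi\,\Pb_0(R>0)-n_1/n,
\]
where $\Pb_0$ is the law without an attack.

\emph{(b)} In the sparse regime, $q^*(\beta)\ge\max\{\varphi,\ell(\beta)\}$ for $0<\beta\le1$, and $q^*(\beta)=1$ for $1-\varphi<\beta\le 1$. This remains true if only shuffling attacks are allowed.
\end{theorem}

\begin{proof}
We take $\Hc_1$ uniformly random in (b) as well, since guarantees that are uniform in $\Hc_1$ survive averaging. The pairs $Y_i=(p_i,\mathbf 1\{i\in\Hc_1\})$ are then exchangeable and independent of the assignment. Under $\Sh(A,U)$, put $Y'_i=Y_{\pi(i)}$, and let $p'$ and $\Hc_1'$ be the $p$-values and the non-null set of $Y'$. Given the assignment, $Y'$ has the law of $Y$ and is independent of $\pi$.

Let $\xi=|\Hc'_1\cap I_U|/(|I_U|\vee1)$, so that $\E[\xi]\le n_1/n$. Given the assignment and $Y'$, each $i\in I_U$ lies in $\Hc_1$ with probability $\xi$.

\emph{The bound $\varphi$.} Under $\Sh(A,A)$ every node reports according to $p'$, because nodes outside $A$ hold no index of $I_A$. So the assignment and $\Rc$ have their attack-free joint law. Moreover, $\Rc$ is independent of $\pi$ given the assignment and $Y'$. Hence
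\begin{equation}\label{eq:blind}
\E\left[\frac{|\Rc\cap I_A\cap\Hc_1|}{R\vee1}\right]
=\E\left[\frac{\xi\,|\Rc\cap I_A|}{R\vee1}\right]\le\frac{n_1}{n},
\end{equation}
and so $\FDR\ge\E_0[|\Rc\cap I_A|/(R\vee1)]-n_1/n$. A uniformly random set $A$ of $f$ nodes contains each $C_i$ with probability at least $\varphi$. Averaging over $A$ proves (a). If $(q,\beta)$ is achievable with $\beta>0$, then $\Pb_0(R>0)\to1$, and therefore $q\ge\varphi$.

\emph{The case $\beta>1-\varphi$.} By the same averaging, some $A$ of size $f$ has $|I_A|\ge\varphi n$. Use $\Sh(A,A)$. Given the assignment, $|\Hc_1\setminus I_A|$ is hypergeometric with mean at most $(1-\varphi)n_1$ and variance at most $n_1$. The power requirement therefore forces $|\Rc\cap I_A\cap\Hc_1|\ge\delta n_1$ with probability tending to one, for some $\delta>0$. By~\eqref{eq:blind}, $n_1/(R\vee1)\to0$ in probability. Thus $\FDR\to1$.

\emph{The bound $\ell(\beta)$.} Fix $g<g'<\beta'<\beta$. By averaging, some $U$ of size $2f$ has $|I_U|\ge(1-g)n$. Split it into halves $A$ and $A'$. Compare $\Sh(A,U)$, run with data $Y$ and permutation $\pi$, with $\Sh(A',U)$, run with data $Y'$ and permutation $\pi^{-1}$. The second experiment has the correct law, since $(Y',\pi^{-1})$ is distributed as $(Y,\pi)$ given the assignment.

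In both experiments $A$ reports $p'$ and $A'$ reports $p$. The other nodes hold only indices at which $p$ and $p'$ agree. We may therefore couple the experiments so that they have the same $\Rc$.

We have $\E|\Hc_1\cap\Hc_1'\cap I_U|\le n_1\E[\xi]=o(n_1)$. Together with the concentration of $|\Hc_1\setminus I_U|$, this gives $|\Hc_1\cap\Hc_1'|\le g'n_1$ with probability tending to one. Likewise, the power requirement gives
\[
\Sigma:=|\Rc\cap\Hc_1|+|\Rc\cap\Hc_1'|\ge2\beta'n_1
\]
with probability tending to one. On these events $R\ge\Sigma-g'n_1$, so the average of the two FDPs is
\[
1-\frac{\Sigma}{2R}\ge1-\frac{\Sigma}{2(\Sigma-g'n_1)}\ge\frac{\beta'-g'}{2\beta'-g'}.
\]
Take expectations, and let $g'\downarrow g$ and $\beta'\uparrow\beta$.
\end{proof}

\begin{remark}
If $f\ge d/2$, the last argument applies with $U$ the whole network and $g=0$. It gives $q^*(\beta)\ge1/2$ for every $\beta>0$. So an honest majority is necessary at the usual levels.
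\end{remark}

\section{Certified Counter-attack Scheme}

Replication alone does not repair BH. Suppose that $r\le f$ and that the server merges the reports on each hypothesis, by a median or a maximum, before running BH. An attacker with $|I_A|\ge\varphi n$ who reports only zeros forces $\varphi n$ rejections. The FDR then tends to one in the sparse regime. Our scheme instead examines how the rejections are spread over the committees.

It has two parameters $q_0,\alpha\in(0,1)$. Put $\Delta(0)=0$ and $\Delta(L)=\sqrt{(L/2)\log(4NL^2/\alpha)}$ for $L\ge1$.

\smallskip
\noindent{\bf Counter-attack scheme:}
\begin{itemize}
\item[(1)] \emph{Draw the $C_i$ independently and uniformly from the $N$ committees.}
\item[(2)] \emph{Form the graph $G$ in which two nodes are adjacent if they report different values for some hypothesis. A \emph{cover} is a set of at most $f$ nodes that meets every edge of $G$.}
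\item[(3)] \emph{Call a cover $A$ \emph{plausible} if for each $z\in[0,1]$ there is an integer $L\ge0$ with the following property. For every committee $C$, each node of $C\setminus A$ reports between $L/N-\Delta(L)$ and $L/N+\Delta(L)$ values at most $z$ on $I_C$.}
\item[(4)] \emph{In a set of $R$ hypotheses, call $i$ \emph{$A$-backed} if some node of $C_i\setminus A$ reports a value at most $\alpha R/n$ for $i$. The set is \emph{certified} if it has at least $(1-q_0)R$ $A$-backed members for every plausible $A$. Reject a largest certified set, or nothing if no cover is plausible.}
\end{itemize}

The scheme uses neither $n_1$ nor the non-null distribution.

\begin{theorem}\label{thm:upper}
\emph{(a)} For every $n$, every attack and arbitrary non-null $p$-values, the scheme has
\[
\FDR\le q_0+\alpha\log(e^2/\alpha).
\]
\emph{(b)} Let $0<\beta\le1-\varphi$, $\bar q(\beta)<q_0\le1/2$ and $\alpha<1/5$. In the sparse regime, uniformly over attacks and over $\Hc_1$,
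\[
\Pb\bigl(\TPP\ge(1-5\alpha)\beta\bigr)\ge1-\alpha-o(1).
\]
\end{theorem}

\begin{proof}
Let $A_0$ be the captured set. It is a cover, because honest nodes agree. Order the hypotheses by their true $p$-values, breaking ties by index. Let $\mathcal B$ be the event that, for every $L$, each committee holds between $L/N-\Delta(L)$ and $L/N+\Delta(L)$ of the first $L$ hypotheses. By Hoeffding's inequality,
\[
\Pb(\mathcal B^c)\le N\sum_{L\ge1}\frac{\alpha}{2NL^2}<\alpha.
\]
On $\mathcal B$ the cover $A_0$ is plausible. At least $(1-q_0)R$ rejected hypotheses then have true $p$-value at most $\alpha R/n$.

(a) This is the self-consistency condition of~\cite{br}, and we bound the nulls that satisfy it as in~\cite{dsz,su}. Let $V(z)$ count the null $p$-values in $[0,z]$. As $z$ decreases, $V(z)/z$ is a martingale with mean $|\Hc_0|\le n$. So $M=\sup_{0<z\le1}V(z)/(nz)$ satisfies $\Pb(M\ge y)\le1/y$. On $\mathcal B$ we have $\FDP\le q_0+\min\{1,\alpha M\}$. Therefore
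\[
\FDR\le\alpha+q_0+\int_0^1\min\{1,\alpha/y\}\,dy=q_0+\alpha\log(e^2/\alpha).
\]

(b) Put $\tau=\alpha\beta n_1/(2n)$ and $\kappa=\lfloor(1-\alpha)n_1/N\rfloor$. Let $L$ count the true $p$-values in $[0,\tau]$. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
L\ge(1-\alpha/2)n_1,\qquad V(z)\le2nz\ \text{ for all }z\ge\tau.
\end{equation}
The first claim follows from detectability. The second fails with probability at most $1/(n\tau)$, by Doob's $L^2$ maximal inequality. We work on the event that $\mathcal B$ and~\eqref{eq:good} hold, which does not depend on the attack, and take $n$ large.

Let $A$ be plausible, and let $L'$ be its integer in step (3) for $z=\tau$. Since $d>2f$, some node lies outside $A\cup A_0$. Its reports give
\[
L'/N+\Delta(L')\ge L/N-\Delta(L).
\]
As $\Delta(x)=o(x)$, it follows that $L'\ge(1-o(1))L$ and $L'/N-\Delta(L')\ge\kappa$. So each node outside $A$ reports at least $\kappa$ values at most $\tau$ in each of its committees.

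Divide each committee $C$ into \emph{classes} of nodes with identical reports on $I_C$. Nodes in different classes are adjacent in $G$. Say that a cover \emph{exposes} a class if it contains it. A cover leaves at most one class of each committee unexposed. Proposition~\ref{prop:weights} below gives each class $K$ of each committee $C$ a weight $y(C,K)\in[0,1]$. The total weight is at most $\beta N/(1-\bar q(\beta))$, and every cover leaves weight at least $\beta N$ unexposed.

Whenever a class $K$ reports at least $\kappa$ values at most $\tau$ on $I_C$, select $\lfloor\kappa\,y(C,K)\rfloor$ of the corresponding hypotheses. Since $q_0>\bar q(\beta)$, the number selected is at most
\[
\frac{\kappa\beta N}{1-\bar q(\beta)}\le R_1:=\left\lfloor\frac{\kappa\beta N-N}{1-q_0}\right\rfloor .
\]
We have $\beta n_1/2\le R_1\le n$, and so $\alpha R_1/n\ge\tau$. Add arbitrary hypotheses to reach size $R_1$. For a plausible $A$, every unexposed class took part in the selection, and the hypotheses selected for it are $A$-backed. There are at least $\kappa\beta N-N$ of them. The set is thus certified, and $R\ge R_1$.

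By~\eqref{eq:good}, the number of true discoveries is at least
\[
(1-q_0-2\alpha)R\ge(1-4\alpha)(1-q_0)R_1\ge(1-5\alpha)\beta n_1
\]
for large $n$.
\end{proof}

\begin{corollary}\label{cor}
In the sparse regime, for $0<\beta\le1-\varphi$,
\[
\max\{\varphi,\ell(\beta)\}\le q^*(\beta)\le\max\{\phib,\ell(\beta)\},
\]
and $q^*(\beta)=1$ for $1-\varphi<\beta\le1$. The bounds coincide if $\ell(\beta)\ge\phib$, if $r=1$, or if $r>f$. If $r$ is fixed, $d\to\infty$ and $f/d\to\lambda\in(0,1/2)$, then~\eqref{eq:main} holds.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper}, letting $q_0\downarrow\bar q(\beta)$ and $\alpha\downarrow0$ sufficiently slowly with $n$. For fixed $r\le f$, we have $\phib/\varphi=\prod_{l<r}(d-l)/(d-2l)=1+O(1/d)$. Finally, $\varphi\to\lambda^r$ and $g\to g_\infty$.
\end{proof}

\subsection{Weighting the committees}

The remaining argument is deterministic. Let $G$ be any graph on $d>2f$ nodes that has a cover. Suppose that each committee is partitioned into classes, and that nodes in different classes are adjacent. A \emph{weighting} assigns a number in $[0,1]$ to each class of each committee. It \emph{secures} $T$ if every cover leaves weight at least $T$ unexposed.

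\begin{proposition}\label{prop:weights}
For $0<\beta\le1-\varphi$, some weighting secures $\beta N$ and has total weight at most $\beta N/(1-\bar q(\beta))$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:all} secures $T_1=(1-\varphi)N$ with total weight at most $2T_1-gN$. Lemma~\ref{lem:tilt} secures some $T_2\ge gN$ with total weight at most
\[
\min\{T_2/(1-\phib),\ 2T_2-gN\}.
\]
If $\beta N\le T_2$, scale down the second weighting. Otherwise $\beta>g$, and a convex combination of the two secures $\beta N$ with total weight at most $(2\beta-g)N=\beta N/(1-\ell(\beta))$.
\end{proof}

\begin{lemma}\label{lem:all}
Some weighting secures $(1-\varphi)N$ and has total weight at most $(2-2\varphi-g)N$.
\end{lemma}

\begin{proof}
Give weight one to each class that contains a node of degree at most $f$, and zero to the others. Let $A$ be a cover, enlarged if necessary to size $f$. A node outside $A$ has all its neighbors in $A$, so its degree is at most $f$. The unexposed weight is therefore the number of committees not contained in $A$, which is $(1-\varphi)N$.

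Now fix a set $K\subseteq A$ of size $l\ge1$ that contains a node of degree at most $f$. If $K$ is a class of $C$, then $C\setminus K$ consists of neighbors of that node. There are at most $\binom f{r-l}$ such committees. So the exposed weight is at most
\[
\sum_{l=1}^r\binom fl\binom f{r-l}=\binom{2f}r-\binom fr=(1-g-\varphi)N.\qedhere
\]
\end{proof}

\subsection{Reaching the smallest FDR}

\begin{lemma}\label{lem:tilt}
There are a weighting of total weight $W$ and a number $F\ge0$ such that every cover exposes weight at most $F$, and
\[
W-2F\ge gN,\qquad F\le\phib\,W.
\]
\end{lemma}

The difficulty is to satisfy both inequalities at once. Deleting disagreeing pairs of nodes, as in player elimination~\cite{hmp}, gives the second. However, it may keep only about a fraction $(1-2\lambda)^r$ of the committees. We start from such a deletion and put the pairs back one at a time, shifting weight between the two nodes of each pair.

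\begin{proof}
\emph{Step 1: pairing the nodes.} Choose vertex-disjoint edges and triangles of $G$ that contain as many nodes as possible, say $k_1$ edges and $k_2$ triangles. A cover contains at least one node of each edge and two of each triangle. Hence $k:=k_1+2k_2\le f$.

Let $O'$ be the set of remaining nodes. By maximality it is independent. No node of a chosen triangle has a neighbor in $O'$, since the triangle could then be replaced by two edges. At most one end of a chosen edge has a neighbor in $O'$, since otherwise the edge could be replaced by two edges or by a triangle.

As $d>2k$, we have $|O'|>k_2$. Let $Q$ consist of the triangle nodes and $k_2$ nodes of $O'$, and put $O=O'\setminus Q$. List $k$ pairs $(u_s,v_s)$ as follows. The chosen edges come first, oriented so that $v_s$ has no neighbor in $O$. We call these pairs \emph{matched}. They are followed by an arbitrary pairing of $Q$ into \emph{quiet} pairs. No node of $Q$ has a neighbor in $O$, and every cover contains at least half of $Q$.

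Put $\eta=|O|=d-2k$ and $t=f-k$, so that $\eta>2t$. Let $O_s$ be the union of $O$ and the first $s$ pairs.

\emph{Step 2: a numerical recursion.} At each stage $s=0,\dots,k$ we define numbers $\Gamma_j$ and $F_j(b)$ for integers $j$ and $0\le b\le t$. They vanish for $j\le0$. We suppress $s$, mark the next stage by a superscript $+$, and write $F_j=F_j(t)$. Put
\[
\Gamma_j=\binom{\eta+2s}{j}-\binom{2t+2s}{j},
\]
so that $\Gamma_j^+=\Gamma_j+2\Gamma_{j-1}+\Gamma_{j-2}$. At stage $0$ let $F_j(b)=\binom bj$ for $j\ge1$, and continue by
\begin{equation}\label{eq:F}
F_j^+(b)=F_j(b)+c_{j-1}F_{j-1}(b).
\end{equation}
Here $c_j=0$ for $j\le0$. For $j\ge1$ we take $c_j=1$ if pair $s+1$ is quiet or $F_j=0$, and otherwise
\[
c_j=\frac{\Gamma_j+F_j}{\Gamma_j+2F_j}\in[1/2,1].
\]
Lemma~\ref{lem:mono} below shows that $c_j$ is nondecreasing in $j$.

We claim that $F_j(b+1)\ge F_j(b)+F_{j-1}(b)$ for $b<t$. At stage $0$ this follows from Pascal's rule. If it holds at one stage, then
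\begin{align}
F_j^+(b+1)&\ge F_j(b)+(1+c_{j-1})F_{j-1}(b)\nonumber\\
&\qquad+c_{j-1}F_{j-2}(b).\label{eq:double}
\end{align}
The right side is at least $F_j^+(b)+F_{j-1}^+(b)$, because $c_{j-1}\ge c_{j-2}$. This proves the claim and~\eqref{eq:double} at every stage. In particular, $F_j(b)\le F_j$.

\emph{Step 3: the weights.} For a set $S$ of nodes that meets $O$, define its \emph{core} as follows. Begin with $S\cap O$, and scan the other nodes of $S$ in the order $u_1,v_1,u_2,\dots$. Add a node if it is non-adjacent to at least one node already in the core. The nodes $v_s$ and the nodes of $Q$ are always added. The core of a committee lies within one class. In this proof, we call $S$ \emph{exposed} by a cover $A$ if its core lies in $A$.

We define weights $x(S)\in[0,1]$ for $S\subseteq O_s$ by induction on $s$. Sets that miss $O$ have weight zero, and nonempty subsets of $O$ have weight one. Let $W_j$ be the total weight of the $j$-subsets of $O_s$, and let $Z_j$ be the weight of those exposed by $A$. We maintain
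\begin{align}
W_j&\ge\Gamma_j+2F_j,\label{eq:I1}\\
Z_j&\le F_j(b),\quad\text{where } b=|A\cap O_s|-s,\label{eq:I2}
\end{align}
for every cover $A$, with the convention on quiet pairs given below.

Let $(u,v)$ be the next pair. Let $\Dc_j$ be the family of $j$-subsets of $O_s$ that meet $O$ and whose core consists of neighbors of $u$. If the weight of $\Dc_j$ exceeds $F_j$, reset $\Dc_j$ to be empty. Let $\nu_j\le F_j$ be the weight of the resulting family. For $S\subseteq O_s$ of size $j\ge1$, put $\chi=\mathbf 1\{S\in\Dc_j\}$ and
\begin{align*}
x(S\cup\{u\})&=c_j(1-\chi)\,x(S),\\
x(S\cup\{v\})&=\bigl[c_j+(1-c_j)(\nu_j/F_j-\chi)\bigr]x(S),\\
x(S\cup\{u,v\})&=c_{j+1}(1-\chi)\,x(S),
\end{align*}
where $0/0=0$. All three multipliers lie in $[0,1]$, because $c_j\ge1/2$ and $\nu_j\le F_j$.

For a quiet pair, $\Dc_j$ is empty and the multipliers equal one. So neither the final weights nor the cores depend on how $Q$ is paired. When we analyze a given cover $A$, we pair $Q$ so that every quiet pair meets $A$. Then all $k$ pairs meet $A$, and hence $0\le b\le t$ at every stage.

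At stage $0$, \eqref{eq:I2} is an equality, and~\eqref{eq:I1} follows from $\binom{2t}j\ge2\binom tj$ for $j\ge1$.

\emph{Step 4: the total weight.} Summed over $|S|=j$, the sets $S\cup\{u\}$ and $S\cup\{v\}$ have weight $2c_jW_j$ if $\nu_j=0$. If $\nu_j>0$, the pair is matched, and their weight is
\[
2c_jW_j+\nu_j\bigl[(1-c_j)W_j/F_j-1\bigr]\ge2c_jW_j
\]
by~\eqref{eq:I1}. The sets $S\cup\{u,v\}$ have weight at least $c_j(W_j-F_j)$. Thus
\begin{equation}\label{eq:W}
W_j^+\ge W_j+2c_{j-1}W_{j-1}+c_{j-2}(W_{j-2}-F_{j-2}).
\end{equation}
For every $j$ we have
\[
c_j(W_j-F_j)\ge c_j(\Gamma_j+F_j)\ge\Gamma_j,
\]
since $(\Gamma_j+F_j)^2\ge\Gamma_j(\Gamma_j+2F_j)$. Subtracting twice~\eqref{eq:F}, with $b=t$, from~\eqref{eq:W} now gives
\[
W_j^+-2F_j^+\ge\Gamma_j+2\Gamma_{j-1}+\Gamma_{j-2}=\Gamma_j^+.
\]
So~\eqref{eq:I1} is preserved.

\emph{Step 5: the exposed weight.} An extension of $S$ can be exposed only if $S$ is. There are three cases.

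If $u\in A$ and $v\notin A$, no set that contains $v$ is exposed. Hence $Z_j^+\le Z_j+c_{j-1}Z_{j-1}\le F_j^+(b)$, and $b$ is unchanged.

If $u\notin A$ and $v\in A$, then all neighbors of $u$ lie in $A$. Every member of the original family $\Dc_j$ is therefore exposed. Its weight is at most $Z_j\le F_j$, so it was not reset. Consequently, a set of positive weight that contains $u$ has $u$ in its core and is not exposed. The exposed sets $S\cup\{v\}$ with $|S|=j$ have weight
\[
c_jZ_j+(1-c_j)\,\nu_j\,(Z_j/F_j-1)\le c_jZ_j.
\]
Again $Z_j^+\le F_j^+(b)$, and $b$ is unchanged.

If $u,v\in A$, then $b$ increases by one, and~\eqref{eq:double} gives
\[
Z_j^+\le Z_j+(1+c_{j-1})Z_{j-1}+c_{j-1}Z_{j-2}\le F_j^+(b+1).
\]
So~\eqref{eq:I2} is preserved in all cases.

At stage $k$, put $W=W_r$ and $F=F_r$. For each committee $C$ that meets $O$, give weight $x(C)$ to the class containing its core. Give weight zero to all other classes. By~\eqref{eq:I2}, every cover exposes weight at most $F$. By~\eqref{eq:I1}, $W-2F\ge\Gamma_r=gN$.

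\emph{Step 6: the ratio $F/W$.} Write $c_j^{(s)}$ for $c_j$ at stage $s$, and set
\[
P_m=\sum_{0\le s_1<\dots<s_{r-m}<k}\ \prod_{l=1}^{r-m}c^{(s_l)}_{m+l-1}.
\]
Then $P_0=0$ and $P_r=1$. Unroll~\eqref{eq:F} and~\eqref{eq:W}, dropping the last term of~\eqref{eq:W}, which is nonnegative. This gives
\[
F=\sum_m\binom tmP_m,\qquad W\ge\sum_m\binom\eta m2^{r-m}P_m,
\]
with both sums over $\max\{0,r-k\}\le m\le\min\{r,\eta\}$. If $r>f=t+k$, then $F=0$ and we are done. Assume $r\le f$.

The average $\bar P_m=P_m/\binom k{r-m}$ is nondecreasing in $m$. To see this, delete a uniformly chosen index from a uniformly chosen tuple $(s_1,\dots,s_{r-m})$. The result is a uniform tuple for $P_{m+1}$. In its product, one factor has been removed, the subscripts of the earlier factors have risen by one, and the later factors are unchanged. Since $c_j\le c_{j+1}\le1$, the product has not decreased.

Now put
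\[
w_m=\binom\eta m2^{r-m}\binom k{r-m},\qquad a_m=\frac{\binom tm}{2^{r-m}\binom\eta m}.
\]
The sequence $a_m$ is nonincreasing, because $2(t-m)\le\eta-m$. Chebyshev's sum inequality and Vandermonde's identity give
\[
F=\sum_mw_ma_m\bar P_m\le\frac{\sum_mw_ma_m}{\sum_mw_m}\,W=\frac{\binom fr}{\sum_mw_m}\,W.
\]
Finally, $\sum_mw_m$ counts the committees that contain no complete pair. Choosing their nodes one at a time shows that there are at least $\prod_{l<r}(d-2l)/r!$ of them. Hence $F\le\phib\,W$.
\end{proof}

\begin{lemma}\label{lem:mono}
At every stage of the recursion~\eqref{eq:F}, $c_j$ is nondecreasing in $j$.
\end{lemma}

\begin{proof}
If the next pair is quiet or $t=0$, then $c_j=1$ for all $j\ge1$. So let $t\ge1$ and consider the stages of the matched pairs, which come first. At stage $s$, $F_j>0$ exactly when $1\le j\le t+s$, and $\Gamma_j>0$ for $1\le j\le t+s+1$.

For $j\ge1$ put $\omega_j=F_j/\Gamma_j$, with $\omega_j=0$ if $F_j=0$. Then $c_j=(1+\omega_j)/(1+2\omega_j)$, which decreases in $\omega_j$. The function
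\[
\psi(\omega)=\frac{\omega(1+\omega)}{1+2\omega}
\]
is increasing. It satisfies $\omega/2\le\psi(\omega)\le\omega$, and $\psi(\omega)/\mu\le\psi(\omega/\mu)$ for $\mu\ge1$. It therefore suffices to show by induction on $s$ that
\begin{equation}\label{eq:psi}
\omega_j\le\psi(\omega_{j-1})\qquad\text{for }j\ge2.
\end{equation}
This is trivial when $\omega_j=0$.

At stage $0$, for $1\le j\le t$,
\[
\frac1{\omega_j}=\frac{\binom{2t}j}{\binom tj}\left(\frac{\binom\eta j}{\binom{2t}j}-1\right).
\]
When $j$ rises by one, the first factor at least doubles and the second increases. So $\omega_j\le\omega_{j-1}/2$, which implies~\eqref{eq:psi}.

For the inductive step, put $X_j=\Gamma_j+\Gamma_{j-1}$. For $1\le j\le t+s+1$, write $\omega_j^+=\zeta_j/\mu_j$, where
\[
\zeta_j=F_j^+/X_j,\qquad\mu_j=1+X_{j-1}/X_j.
\]
We have $\zeta_1=\omega_1$. For $j\ge2$, \eqref{eq:F} and~\eqref{eq:psi} give
\[
\zeta_j=\frac{\Gamma_j\omega_j+\Gamma_{j-1}\psi(\omega_{j-1})}{\Gamma_j+\Gamma_{j-1}}\in[\omega_j,\psi(\omega_{j-1})].
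\]
Hence $\zeta_j\le\psi(\omega_{j-1})\le\psi(\zeta_{j-1})$.

The $X_j$ are the coefficients of the polynomial
\[
(1+z)^{2t+2s+1}\bigl[(1+z)^{\eta-2t}-1\bigr].
\]
The coefficients of the bracket are log-concave with no internal zeros, and multiplication by $1+z$ preserves this property. So $\mu_j$ is nondecreasing, and
\[
\omega_j^+\le\psi(\zeta_{j-1})/\mu_{j-1}\le\psi(\omega_{j-1}^+).\qedhere
\]
\end{proof}

\section{Numerical Examples}

The following values come from Corollary~\ref{cor}. They are limits in the sparse regime, not simulation results. The level is $q=0.05$, as in~\cite{zpxv}.

\smallskip
\noindent{\bf Example 1: Twenty nodes, four captured.} With $r=1$, every scheme that finds a positive fraction of the signals with high probability has asymptotic FDR at least $0.2$. With $r=2$, we have $\phib=1/30$, $g=81/95$ and $\ell(0.9)=0.05$. The largest achievable $\beta$ is therefore exactly $0.9$. With $r=3$, it is $1-\varphi=284/285$. Recovering every $p$-value exactly would need $r=9$.

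\smallskip
\noindent{\bf Example 2: A large network.} Some $\beta>0$ is achievable if $\lambda<\min\{1/2,q^{1/r}\}$, and none is if $\lambda$ exceeds this threshold. For $r=1,\dots,5$, the threshold is $0.05$, $0.224$, $0.368$, $0.473$ and $0.5$.

\section{Discussion}

The trade-off is determined in the large-network limit, and in a finite network wherever $\ell(\beta)\ge\phib$. On the rest of the curve, for $2\le r\le f$, our bounds can differ by the factor $\prod_{l<r}(d-l)/(d-2l)$, and we have not closed this gap.

Three restrictions suggest further work. First, Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}(a) hold at any signal strength, but the power guarantee needs detectable signals, and many of them in each committee. Second, the scheme searches over all covers, and we make no claim that it is efficient for large $d$. Third, the graph $G$ is informative because honest nodes compute identical $p$-values from shared data. Sensors that take separate noisy measurements may disagree honestly, and the limit for that model may be different.

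\end{document}
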